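\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[body={6.5in,8.5in}]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\ac}{\mathtt{ac}}
\newcommand{\Pkc}{P_{\mathrm{kc}}}
\newcommand{\Pte}{P_{\mathrm{te}}}
\newcommand{\Pac}{P_{\mathrm{ac}}}
\newcommand{\Rhat}{\widehat{R}_{\mathrm{LAC}}}

\title{A One-Pass Proof of the Estimation Error Bound for\\ Learning with Augmented Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{learning with augmented classes} (LAC), a classifier is tested on classes for which it has seen no labels. Shu et al.\ gave an \emph{unbiased risk estimator} (URE) for LAC with a general multi-class loss and bounded the estimation error of its minimizer. Their proof rests on McDiarmid's inequality, the symmetrization theorem, and Maurer's vector contraction inequality with the sharp Khintchine constant. This note proves the same bound, with a smaller constant, without invoking any of these results. A short inequality about a single example shows that one supermartingale leads from the Rademacher complexity of the model to an upper bound on the estimation error. The complete proof takes little more than a page and uses nothing beyond calculus and the inequalities of H\"older, Jensen and Markov.
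\end{abstract}

\section{Introduction}
A deployed classifier often meets classes that were missing from its labeled training data. \emph{Learning with augmented classes} (LAC) \cite{da} asks for a classifier that recognizes such examples and remains accurate on the known classes.

Zhang et al.\ \cite{zhang} used unlabeled test data to build an \emph{unbiased risk estimator} (URE) for LAC with one-versus-rest losses. Shu et al.\ \cite{shu} treated general losses. Their unbiasedness statement \cite[Theorem 1]{shu} is an identity that takes one line to check. The analytic work lies in their main guarantee \cite[Theorem 2]{shu}: with $n$ labeled and $m$ unlabeled examples, the minimizer of the URE has estimation error $O(1/\sqrt n+1/\sqrt m)$ with high probability, with an explicit constant.

That guarantee is proved by the standard route, which is also the simplest one we know of in the literature. Concentration compares a supremum with its mean. Symmetrization compares the mean with the Rademacher complexity of the loss class. Vector contraction compares that with the complexity of the model. Each stage is a theorem with its own proof, and the first and third each require an induction over the sample.

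This note shows that one pass over the sample is enough. Its contributions are as follows.
\begin{itemize}
\item We compare the centered loss at one example directly with a random linear function of the model output. The proof adds an elementary inequality to a copy of itself with the arguments exchanged.
\item We deduce the whole bound from a single supermartingale. The complexity of the loss class never appears, and no result of empirical process theory is assumed.
\item We state the complexity assumption in the form that the original proof uses, and show by an example that it cannot be imposed on the test distribution alone.
\end{itemize}

\section{Preliminaries}
This section fixes the setting, in the notation of \cite{shu}.

\paragraph{Learning with augmented classes.}
The feature space is $\mathcal X$ and the label space is $\mathcal Y=\{1,\dots,k,\ac\}$, where $\ac$ stands for all augmented classes and is identified with the index $k+1$. Under $\Pkc$ the label lies in $\{1,\dots,k\}$, and under $\Pac$ it equals $\ac$. The test distribution obeys the \emph{class shift condition} \cite{zhang}
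\begin{equation}\label{shift}
\Pte=\theta\Pkc+(1-\theta)\Pac,\qquad \theta\in[0,1].
\end{equation}
The learner receives independent examples: $Z_i=(\x_i,y_i)\sim\Pkc$ for $1\le i\le n$, and $Z_i=\x_i$ drawn from the feature marginal of $\Pte$ for $n<i\le n+m$.

\paragraph{Model and loss.}
The model $\F$ is a class of functions $f:\mathcal X\to\mathbb R^{k+1}$, with coordinate classes $\F_y=\{f_y: f\in\F\}$. The loss $\cL$ is nonnegative, and the risk is $R(f)=\E_{\Pte}\cL(f(\x),y)$. Norms and Lipschitz constants are Euclidean. As usual, the suprema below are taken to be measurable.

\section{The Proposed Proof}
We first recall the URE, then state the error bound and explain the argument.

\subsection{The Generalized Unbiased Risk Estimator}
\begin{theo}[{\cite[Theorem 1]{shu}}]\label{thm1}
If Eq.~\eqref{shift} holds and the expectations are finite, then
\[
R(f)=\theta\,\E_{\Pkc}\big[\cL(f(\x),y)-\cL(f(\x),\ac)\big]+\E_{\Pte}\cL(f(\x),\ac).
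\]
\end{theo}
Appendix~\ref{app1} contains the one-line proof. It follows that $\E\Rhat(f)=R(f)$, where
\[
\Rhat(f)=\frac{\theta}{n}\sum_{i=1}^n\big[\cL(f(\x_i),y_i)-\cL(f(\x_i),\ac)\big]+\frac1m\sum_{i=n+1}^{n+m}\cL(f(\x_i),\ac).
\]

\subsection{Theoretical Analysis}
\begin{definition}[Rademacher complexity]
For a class $\mathcal G$ of real functions on $\mathcal X$, put
\[
\Rad_r^{P}(\mathcal G)=\E_{\x_1,\dots,\x_r}\E_{\sigma}\sup_{g\in\mathcal G}\frac1r\sum_{i=1}^r\sigma_ig(\x_i),
\]
where the $\x_i$ are independent draws from the feature marginal of $P$ and the $\sigma_i$ are independent uniform signs.
\end{definition}
The complexity assumption used in the proof of \cite{shu} is
\begin{equation}\label{complexity}
\Rad_n^{\Pkc}(\F_y)\le \frac{C_\F}{\sqrt n}\quad\text{and}\quad \Rad_m^{\Pte}(\F_y)\le \frac{C_\F}{\sqrt m}\qquad\text{for all }y\in\mathcal Y;
\end{equation}
see Section~\ref{further}. Let $\widehat f$ minimize $\Rhat$ over $\F$, and let $f^\star$ minimize $R$ over $\F$.

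\begin{theo}\label{thm2}
Suppose that Eqs.~\eqref{shift} and \eqref{complexity} hold, that each $\cL(\cdot,y)$ is $\rho$-Lipschitz, and that $0\le\cL(f(\x),y)\le C_\cL$ for all $f\in\F$, $\x$ and $y$, where $C_\cL>0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{main}
R(\widehat f)-R(f^\star)\le 2\sqrt3\,\rho(k+1)C_\F\Big(\frac{2\theta}{\sqrt n}+\frac1{\sqrt m}\Big)+C_\cL\sqrt{2\Big(\frac{4\theta^2}{n}+\frac1m\Big)\log\frac1\delta}.
\end{equation}
In particular, the bound of \cite[Theorem 2]{shu} holds with probability at least $1-\delta$:
\begin{equation}\label{original}
R(\widehat f)-R(f^\star)\le\bigg(4\sqrt2\,\rho(k+1)C_\F+2C_\cL\sqrt{\frac{\log(4/\delta)}{2}}\bigg)\Big(\frac{2\theta}{\sqrt n}+\frac1{\sqrt m}\Big).
\end{equation}
\end{theo}

Appendix~\ref{app2} contains the full proof. The idea is to attach two functions of $f$ to the $i$-th example. One is its centered contribution $D_i(f)$ to the excess risk. The other, $A_i(f)$, is a scaled and randomly signed sum of the coordinates of $f(\x_i)-f^\star(\x_i)$. We reveal the examples in order, using $D_j$ for those already seen and $A_j$ for the rest:
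\begin{equation}\label{potential}
V_i=\E\Big[\sup_{f\in\F}\Big(\sum_{j\le i}D_j(f)+\sum_{j>i}A_j(f)\Big)\,\Big|\,Z_1,\dots,Z_i\Big].
\end{equation}
The first value $V_0$ is controlled by Eq.~\eqref{complexity}, and the last value $V_{n+m}$ dominates the estimation error. Each step has a small range and does not increase $V$ on average. So the last value is unlikely to be much larger than the first.

\subsection{Further Analysis}\label{further}
\paragraph{What is simplified.}
The proof in \cite{shu} bounds two tails for each of two samples. Each bound passes through McDiarmid's inequality \cite{mcdiarmid}, symmetrization, and vector contraction \cite{maurer}, whose constant $\sqrt2$ comes from Szarek's theorem \cite{szarek}. Two routine changes already shorten that route: one can subtract the loss of $f^\star$, so that only one tail matters, and one can pool the samples. These changes account for the better constants in Eq.~\eqref{main}, and they leave room to use an elementary $\sqrt3$ in place of $\sqrt2$. They still leave three theorems to prove.

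The process in Eq.~\eqref{potential} removes this division. The induction that would prove McDiarmid's inequality now proves the entire bound, because Lemma~\ref{exchange} supplies the sign of the drift at each step. There is no second induction for contraction and no symmetrization of the whole sample.

\paragraph{The complexity assumption.}
Shu et al.\ take their assumption from Bao et al.\ \cite{bao}, who impose it for every sampling density. The text of \cite{shu} names only $\Pte$ when introducing it, but the proof of Lemma 1 there applies it to the sample from $\Pkc$. Eq.~\eqref{complexity} lists exactly the two instances that this proof uses. No proof can dispense with the first.

\begin{proposition}\label{prop}
Eq.~\eqref{original} can fail with probability arbitrarily close to one if Eq.~\eqref{complexity} is replaced by the assumption that $\Rad_r^{\Pte}(\F_y)\le C_\F/\sqrt r$ for all $r$ and $y$.
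\end{proposition}
The example is in Appendix~\ref{app3}. It plays no part in the proof of Theorem~\ref{thm2}.

\section{Related Work}
This section records where the problem and the ingredients of the proof come from.

\paragraph{Unbiased risk estimators.}
The class shift condition and the one-versus-rest URE are due to Zhang et al.\ \cite{zhang}, who also remarked that the identity extends to other multi-class losses. The estimator studied here and the bound in Eq.~\eqref{original} are due to Shu et al.\ \cite{shu}. Bao et al.\ \cite{bao} had obtained a bound of the same shape for learning from similar pairs and unlabeled data.

\paragraph{Symmetrization and contraction.}
See \cite{bartlett,ledoux} for the standard theory. The closest predecessor of Lemma~\ref{exchange} is the one-step lemma in Maurer's proof of vector contraction \cite{maurer}, which extends an argument of Meir and Zhang \cite{meir}. From it we borrow the comparison of two candidate functions in the presence of an arbitrary offset, and the use of Khintchine's inequality. The fourth-moment proof of that inequality is classical and also appears in \cite{maurer}. Exchanging a variable with an independent copy is the basic idea of symmetrization. Maurer's lemma starts from a loss that has already been multiplied by a random sign. Lemma~\ref{exchange} starts from the centered loss itself, which is why it can be applied while the data are being revealed.

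\paragraph{Relaxations in online learning.}
Potentials that combine an observed past with a randomly signed future are the relaxations and random playouts of Rakhlin, Shamir and Sridharan \cite{rss}. Rakhlin and Sridharan \cite{bistro} used them with vectors of signs to bound regret in contextual bandits. Eq.~\eqref{potential} adapts this device to the estimation error under a Lipschitz loss. The final exponential-moment step is that of Hoeffding and Azuma \cite{hoeffding,azuma}. What this note adds is the combination of these ideas into one short argument.

\section{Conclusion}
We proved the estimation error bound of Shu et al.\ for LAC from one inequality about a single example and one supermartingale. The argument is self-contained, needs only the assumptions used in the original proof, and gives a smaller constant.

\newpage
\appendix
\section{Proof of Theorem 1}\label{app1}
The difference $\cL(f(\x),y)-\cL(f(\x),\ac)$ vanishes under $\Pac$, so by Eq.~\eqref{shift} its mean under $\Pte$ is $\theta$ times its mean under $\Pkc$.\qed

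\section{Proof of Theorem 2}\label{app2}
Let $\sg,\sg_1,\sg_2,\dots$ be uniform on $\{-1,1\}^{k+1}$ and independent of each other and of everything else. All suprema are over $\F$.

\begin{lemma}\label{exchange}
Let $Z$ be a random variable. Suppose that a bounded real function $g$ and an $\mathbb R^{k+1}$-valued function $\phi$ satisfy $|g(f,z)-g(h,z)|\le\|\phi(f,z)-\phi(h,z)\|$ for all $f,h\in\F$ and all $z$. Then, for every $u:\F\to\mathbb R$,
\[
\E\sup_f\big[u(f)+\E g(f,Z)-g(f,Z)\big]\le\E\sup_f\big[u(f)+2\sqrt3\,\langle\sg,\phi(f,Z)\rangle\big].
\]
On the right the signs are averaged first, and either side may be $+\infty$.
\end{lemma}
\begin{proof}
For a vector $a$, the sum $S=\langle\sg,a\rangle$ has $\E S^2=\|a\|^2$ and $\E S^4=3\|a\|^4-2\sum_ya_y^4\le3\|a\|^4$. H\"older's inequality $(\E S^2)^3\le(\E|S|)^2\,\E S^4$ therefore gives $\|a\|\le\sqrt3\,\E|S|$.

Put $B(z)=\E_{\sg}\sup_f[u(f)+2\sqrt3\langle\sg,\phi(f,z)\rangle]$. Keep only two candidates $f,h$ in the supremum and use $\max(s,t)=\frac{s+t}2+\frac{|s-t|}2$:
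\[
B(z)\ge\frac{u(f)+u(h)}2+\sqrt3\,\E_{\sg}\big|\langle\sg,\phi(f,z)-\phi(h,z)\rangle\big|\ge\frac{u(f)+u(h)}2+g(h,z)-g(f,z).
\]
Add the same inequality at a point $z'$, with $f$ and $h$ exchanged:
\[
B(z)+B(z')\ge\big[u(f)+g(f,z')-g(f,z)\big]+\big[u(h)+g(h,z)-g(h,z')\big].
\]
Take the supremum of each bracket, and substitute $Z$ and an independent copy $Z'$ for $z$ and $z'$. The two suprema have the same law, so $\E B(Z)\ge\E\sup_f[u(f)+g(f,Z')-g(f,Z)]$. Moving the expectation over $Z'$ inside the supremum can only decrease the right side, and gives the claim.
\end{proof}

\paragraph{The process.}
Let $N=n+m$, and let $g_i(f,Z_i)$ be the contribution of the $i$-th example to $\Rhat(f)-\Rhat(f^\star)$, including its factor $\theta/n$ or $1/m$. Set $w_i=2\theta/n$ for $i\le n$ and $w_i=1/m$ for $i>n$. The assumptions on $\cL$ give
\begin{equation}\label{bounds}
|g_i(f,Z_i)|\le w_iC_\cL,\qquad |g_i(f,Z_i)-g_i(h,Z_i)|\le\rho w_i\|f(\x_i)-h(\x_i)\|.
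\end{equation}
Define $V_0,\dots,V_N$ by Eq.~\eqref{potential}, with
\[
D_i(f)=\E g_i(f,Z_i)-g_i(f,Z_i),\qquad A_i(f)=2\sqrt3\,\rho w_i\langle\sg_i,f(\x_i)-f^\star(\x_i)\rangle.
\]
All these terms vanish at $f^\star$, so the suprema are nonnegative and may be integrated in any order.

\paragraph{Its endpoints.}
By Theorem~\ref{thm1} and $\Rhat(\widehat f)\le\Rhat(f^\star)$,
\begin{equation}\label{last}
V_N=\sup_f\big[R(f)-R(f^\star)-\Rhat(f)+\Rhat(f^\star)\big]\ge R(\widehat f)-R(f^\star).
\end{equation}
In $V_0$ the terms containing $f^\star$ average to zero over the signs. Taking a separate supremum for each coordinate and each of the two samples gives
\begin{equation}\label{first}
V_0\le2\sqrt3\,\rho\sum_{y=1}^{k+1}\Big(2\theta\,\Rad_n^{\Pkc}(\F_y)+\Rad_m^{\Pte}(\F_y)\Big)\le2\sqrt3\,\rho(k+1)C_\F\Big(\frac{2\theta}{\sqrt n}+\frac1{\sqrt m}\Big).
\end{equation}

\paragraph{One step.}
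Fix $(Z_j,\sg_j)$ for all $j\ne i$. By Eq.~\eqref{bounds}, Lemma~\ref{exchange} applies with $g=g_i$, $\phi(f,Z_i)=\rho w_i(f(\x_i)-f^\star(\x_i))$ and $u=\sum_{j<i}D_j+\sum_{j>i}A_j$. Averaging its conclusion over the variables with $j>i$ yields
\[
\E[V_i\mid Z_1,\dots,Z_{i-1}]\le V_{i-1}.
\]
In particular, every $V_i$ is integrable. Moreover, $Z_i$ enters $V_i$ only through the term $-g_i(f,Z_i)$. So, given $Z_1,\dots,Z_{i-1}$, the variable $V_i$ lies in an interval of length $2w_iC_\cL$.

If a variable $W$ lies in an interval of length $2c$, then $\log\E e^{\lambda W}\le\lambda\E W+\lambda^2c^2/2$. This is Hoeffding's lemma: the two sides agree to first order at $\lambda=0$, and the second derivative of the left side is the variance of a distribution on that interval, hence at most $c^2$. Thus, for $\lambda>0$,
\[
\E\big[e^{\lambda V_i}\mid Z_1,\dots,Z_{i-1}\big]\le\exp\big(\lambda V_{i-1}+\lambda^2w_i^2C_\cL^2/2\big).
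\]

\paragraph{The bound.}
Let $v=C_\cL^2\sum_iw_i^2=C_\cL^2(4\theta^2/n+1/m)$. Iterating the last inequality gives $\E e^{\lambda(V_N-V_0)}\le e^{\lambda^2v/2}$. Markov's inequality with $\lambda=\sqrt{2\log(1/\delta)/v}$ shows that
\[
V_N\le V_0+\sqrt{2v\log(1/\delta)}
\]
with probability at least $1-\delta$. With Eqs.~\eqref{last} and \eqref{first}, this is Eq.~\eqref{main}. Eq.~\eqref{original} follows because $2\sqrt3\le4\sqrt2$ and $\sqrt{4\theta^2/n+1/m}\le2\theta/\sqrt n+1/\sqrt m$.\qed

\paragraph{Remark.}
Eq.~\eqref{original} remains valid if each sample is i.i.d.\ but the two depend on each other. Run the same process on each sample separately, with $\delta/2$ in place of $\delta$, and add the resulting bounds on $\sup_f\sum_{i\le n}D_i(f)$ and $\sup_f\sum_{i>n}D_i(f)$. This gives Eq.~\eqref{original} with the smaller constant $2\sqrt3\rho(k+1)C_\F+C_\cL\sqrt{2\log(2/\delta)}$.

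\section{Proof of Proposition 1}\label{app3}
Take $k=1$, $d=2n$, $\theta=1/d$, $m=nd^2$ and $\mathcal X=\{0,1,\dots,d\}$. The feature is uniform on $\{1,\dots,d\}$ under $\Pkc$ and equals $0$ under $\Pac$. Let $\F$ consist of all $f=(f_1,0)$ with $f_1:\mathcal X\to\{0,1\}$ and $f_1(0)=0$. For $t\in\mathbb R^2$, let $\cL(t,\ac)$ be $t_1$ clipped to $[0,1]$, and let $\cL(t,1)=1-\cL(t,\ac)$. Then $\rho=C_\cL=1$ and $R(f^\star)=0$.

Each nonzero point has mass $d^{-2}$ under $\Pte$. Hence, for every $r$,
\[
\Rad_r^{\Pte}(\F_1)\le\frac1r\sum_{a=1}^d\E\Big|\sum_{i=1}^r\sigma_i\mathbf 1\{\x_i=a\}\Big|\le\frac dr\sqrt{\frac r{d^2}}=\frac1{\sqrt r}.
\]
Since $\F_2=\{0\}$, the assumption of the proposition holds with $C_\F=1$.

With probability at least $1-de^{-m/d^2}=1-2ne^{-n}$, every nonzero point occurs in the unlabeled sample. On this event, every minimizer of
\[
\Rhat(f)=\theta-\frac{2\theta}n\sum_{i\le n}f_1(\x_i)+\frac1m\sum_{i>n}f_1(\x_i)
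\]
vanishes at each nonzero point absent from the labeled sample. There are at least $d/2$ such points, so $R(\widehat f)-R(f^\star)\ge\theta/2$. The right side of Eq.~\eqref{original} is $3\theta/\sqrt n$ times a constant depending only on $\delta$, which is less than $\theta/2$ for large $n$.\qed

\end{document}
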